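# Dimension-Free Settling Times for Element-wise Finite-Time Optimization on Graphs of Subexponential Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Element-wise dual-power gradient flows minimize Polyak–Łojasiewicz (PL) objectives within a time that does not depend on the initial point. They are meant for high-dimensional problems, yet their published fixed-time bounds grow polynomially with the dimension $d$. We determine when this dependence disappears. For every smooth PL objective, we replace $d$ by an effective dimension $n\le d$ that depends only on the condition number $\kappa$ and on the sparsity graph of the Hessian. The settling time is $O(\mu^{-1}\log 2n)$, where $\mu$ is the PL constant. Neither convexity nor a unique minimizer is required. Together with a lower bound, this gives a dichotomy: on a family of bounded-degree graphs, the settling time is bounded independently of $d$ for every $\kappa$ if and only if the family has subexponential volume growth. On large connected graphs of polynomial growth, the worst case is $\Theta(\mu^{-1}\log\kappa)$. For strongly convex objectives, we determine the worst case on every bounded-degree graph, up to constants in the time and in $\kappa$.

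## 1 Introduction

Optimizers for large models usually rescale each gradient coordinate separately. Control theory supplies a different kind of rescaling, which makes a gradient flow arrive exactly at a minimizer in bounded time. The fixed-time flows of Garg & Panagou (2021) and Budhraja et al. (2022) achieve this through the full gradient norm:

$$\dot w=-c_1\|g\|^{p-1}g-c_2\|g\|^{q-1}g,\qquad g=\nabla f(w),\quad 0<p<1<q.$$

Baranwal et al. (2022) and the paper *Scalable Element-wise Finite-Time Optimization for Deep Neural Networks*, cited below as [EFT], combine the two ideas in the flow

$$\dot w=-c_1\operatorname{sign}(g)\odot|g|^{p}-c_2\operatorname{sign}(g)\odot|g|^{q}.\tag{1}$$

In the notation of [EFT], $p=p_2$ and $q=2-p_1$.

Each coordinate of (1) reads only its own partial derivative. The guarantees nevertheless deteriorate as coordinates are added. The fixed-time bound in Theorem 1 of [EFT] has order $d^{q}$, and that of Baranwal et al. has order $d^{(q-1)/2}$. Both proofs follow the total gap $f-f^*$, which adds up the errors of all coordinates whether or not they interact.

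This raises a question: *for which interaction patterns does the element-wise flow settle in a time independent of the dimension?* We answer it through three results.

1. **A local settling-time bound under PL.** Theorem 1 gives finite-time and fixed-time bounds in terms of an effective dimension. Its hypotheses are those of [EFT] without the bounded-gradient condition.
2. **Two-sided bounds under strong convexity.** Theorem 2 shows that the worst case is governed by the logarithm of the number of coordinates, counted with an exponential discount at distance scale $\sqrt\kappa$. The lower bound uses quadratics.
3. **An exact criterion.** Corollary 1 shows that, for bounded degree, subexponential growth is necessary and sufficient for dimension-free fixed-time convergence at every condition number.

## 2 Related Work

**Finite-Time and Fixed-Time Optimization Theory:** The underlying stability notions are due to Bhat & Bernstein (2000) and Polyakov (2011). Cortés (2006) studied normalized and signed gradient flows, and Yuan et al. (2019) studied element-wise powers. The closest results to ours are Theorem 1 of [EFT] and Theorem 1 of Baranwal et al. (2022), who call (1) GenFlow and do not assume smoothness. Aldana-López et al. (2019) and Chen & Sun (2026) sharpen the settling time obtained from a given scalar Lyapunov inequality. Zhou et al. (2026) and Shi (2026) treat inertial dynamics. Our improvement comes from a different Lyapunov function.

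**Locality in High-Dimensional Dynamics:** Shin et al. (2021) prove exponential decay of sensitivity for graph-structured programs under second-order regularity conditions. Our local error bound has a similar flavor, but holds globally and allows non-isolated minimizers. Chen et al. (2024) and Lacker & Zhou (2025) use growth conditions on an interaction graph to bound the bias of Langevin sampling. For quadratics whose Hessian is a graph Laplacian, the gradient of (1) solves a nonlinear diffusion equation. Extinction for such equations is studied by Bianchi et al. (2026).

**Analytical Tools:** We borrow several techniques:

- exponential conjugation (Combes & Thomas, 1973);
- combining a global gap with a finite propagation speed (Hastings & Koma, 2006);
- hole filling (Widman, 1971);
- uniformly local energies (Mielke & Schneider, 1995);
- convex functions of the gradient as Lyapunov functions (Maddison et al., 2021).

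The lower bound draws on discrete Hardy inequalities (Miller et al., 2019) and on comparisons between torsion functions and first eigenvalues (van den Berg, 2017).

## 3 Problem Formulation and Theoretical Framework

We minimize a differentiable function $f:\mathbb R^d\to\mathbb R$ with minimum $f^*$ and set of minimizers $S$.

**Definition 1 (Settling time).** The settling time of a solution of (1) is $T=\inf\{t\ge0:f(w(t))=f^*\}$. Convergence is *finite-time* if $T<\infty$, and *fixed-time* if $T$ is bounded over all initial points and all solutions.

**Definition 2 (Locality).** Let $\Gamma$ be a graph on $\{1,\dots,d\}$ with path distance $\operatorname{dist}$. The function $f$ is *$\Gamma$-local* if each $\partial_if$ depends only on the $w_j$ with $\operatorname{dist}(i,j)\le1$. A matrix $H$ is *local* if $H_{ij}=0$ whenever $\operatorname{dist}(i,j)>1$.

For $C^2$ functions, this says that the Hessian is local. Every objective is local for the complete graph.

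**Definition 3 (Discounted volume).** For $s>0$, let

$$N(s)=\max_x\sum_j e^{-s\operatorname{dist}(x,j)}\in[1,d].$$

We use the following standard comparison principle, which follows by separating variables.

**Lemma 1.** *Let $\chi$ be continuous and positive on $(0,\infty)$. Let $Y\ge0$ be locally absolutely continuous, with $\dot Y\le-\chi(Y)$ almost everywhere on $\{Y>0\}$. Then $Y$ reaches zero by time $\int_0^{Y(0)}dy/\chi(y)$.*

## 4 Methodology

### 4.1 Element-wise Dynamics and Effective Dimension

Let $\varphi(s)=\operatorname{sign}(s)(c_1|s|^p+c_2|s|^q)$, so that (1) reads $\dot w_j=-\varphi(g_j)$. Here $0<p<1$, $q>0$, $c_1>0$ and $c_2\ge0$. The *fixed-time regime* is $q>1$, $c_2>0$. In that regime we put

$$m=\min_{s>0}\varphi(s)/s\ \ge\ \min(c_1,c_2).$$

**Assumption 1.** The function $f$ is $\Gamma$-local, $\nabla f$ is $L$-Lipschitz, and $\|\nabla f\|^2\ge2\mu(f-f^*)$, where $0<\mu\le L$.

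Along (1), $f$ is nonincreasing and $\|g\|^2\le2L(f-f^*)$. Solutions therefore exist for all $t\ge 0$ and are constant after $T$. We do not assume that they are unique.

With $\kappa=L/\mu$, define the *effective dimension* $n$ by

$$\alpha=10^{-10}\kappa^{-7},\qquad \delta=\frac{\alpha}{2N(\alpha)},\qquad n=N(\delta).\tag{2}$$

The numerical constants are not optimized.

### 4.2 Main Convergence Result

**Theorem 1.** *Under Assumption 1, every solution of (1) satisfies the following bounds.*

*(i) Finite-time convergence: with $G=\|\nabla f(w(0))\|_\infty$,*

$$T\le\frac{4\,(2nG)^{1-p}}{\mu c_1(1-p)}.$$

*(ii) Fixed-time convergence: if $q>1$ and $c_2>0$,*

$$T\le\frac4\mu\left[\frac{\log 2n}{m}+\frac1{c_1(1-p)}+\frac1{c_2(q-1)}\right].$$

*Proof.* See Appendices A and B. ∎

**Remark 1.** Since $n\le d$, part (ii) improves the polynomial dependence on $d$ for every graph. The substance of the theorem is that $n$ stays bounded as $d\to\infty$ under subexponential growth. Part (i) is then dimension-free too, because it uses only the largest initial gradient coordinate. Earlier finite-time bounds use a power of $f(w(0))-f^*$, which has order $d$ when all gradient coordinates have order one. On dense graphs, those bounds can be smaller than (i).

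**Remark 2.** The PL inequality is a single global inequality, and it need not survive freezing some of the coordinates. We first show that it implies a spatially weighted error bound. We then attach an energy to each vertex by gluing $w$ to a minimizer outside a ball of random radius. The largest of these $d$ energies is our Lyapunov function.

### 4.3 Two-Sided Bounds for Strongly Convex Objectives

In this subsection we work in the fixed-time regime. Fix $\Gamma,\mu,L$. Let $T_{\rm PL}$ be the supremum of $T$ over all objectives satisfying Assumption 1 and all solutions. Define $T_{\rm SC}$ by restricting to $\mu$-strongly convex objectives, and $T_{\rm Q}$ by restricting further to quadratics. Then $T_{\rm Q}\le T_{\rm SC}\le T_{\rm PL}$.

**Theorem 2.** *(i) For every graph,*

$$T_{\rm SC}\le\frac2\mu\left[\frac{\log\big(2N(1/\sqrt\kappa)\big)}{m}+\frac{1+q}{c_1(1-p)}+\frac{2(1+q)}{c_2(q-1)}\right].$$

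*(ii) If all degrees are at most $\Delta$, where $\Delta\ge2$, and $\kappa\ge64$, then*

$$T_{\rm Q}\ge\frac{\log\big(N(24/\sqrt\kappa)/2\big)}{24\,\mu m\log\Delta}.$$

*Proof.* See Appendices C and D. ∎

Now let $\mathcal G$ be a family of finite graphs of uniformly bounded degree. Let $B(r)$ be the largest size of a ball of radius $r$ in the family. Since $B(r+s)\le B(r)B(s)$, the growth rate $\lambda=\lim_{r\to\infty}r^{-1}\log B(r)$ exists. The family has *subexponential growth* if $\lambda=0$.

**Corollary 1 (Dichotomy).** *The following are equivalent:*

1. *$\mathcal G$ has subexponential growth.*
2. *$\sup_{\mathcal G}T_{\rm PL}<\infty$ for all $0<\mu\le L$.*
3. *$\sup_{\mathcal G}T_{\rm Q}<\infty$ for all $0<\mu\le L$.*

*If $\lambda>0$, then $\sup_{\mathcal G}T_{\rm SC}$ is finite for $\kappa<\lambda^{-2}$ and infinite for $\kappa>\max(64,576\lambda^{-2})$.*

*Proof.* We have

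$$\sup_r B(r)e^{-sr}\le\sup_{\mathcal G}N(s)\le\sum_rB(r)e^{-sr}.$$

Thus $\sup_{\mathcal G}N(s)$ is finite for $s>\lambda$ and infinite for $s<\lambda$. If $\lambda=0$, then $\delta$ in (2) is bounded below on $\mathcal G$, so $n$ is bounded above. Theorem 1 then gives statement 2, which implies statement 3. If $\lambda>0$, Theorem 2(ii) makes $\sup_{\mathcal G}T_{\rm Q}$ infinite in the stated range, so statement 3 fails. Theorem 2(i) gives finiteness for $\kappa<\lambda^{-2}$. ∎

**Corollary 2 (Polynomial growth).** *Suppose that balls of radius $r$ have at most $b(1+r)^D$ vertices, with $D\ge1$ an integer. Then*

$$T_{\rm PL}\le C\mu^{-1}\big(D\log b+D^2\log(2D\kappa)\big),$$

*where $C$ depends only on $\varphi$. For fixed $b,D,\varphi$, we have $T_{\rm PL}=\Theta(\mu^{-1}\log\kappa)$ as $\kappa\to\infty$, uniformly over connected such graphs with $d\ge\sqrt\kappa$.*

*Proof.* For $s\le1$, summation by parts gives

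$$N(s)\le b(1-e^{-s})\sum_{r\ge0}e^{-sr}(r+1)\cdots(r+D)=\frac{b\,D!}{(1-e^{-s})^D}\le b\Big(\frac{2D}s\Big)^D.$$

Using this twice in (2) and applying Theorem 1 proves the upper bound. A connected graph has $N(s)\ge\min(d,1/s)/e$, and here the degrees are at most $b2^D$. Theorem 2(ii) gives the lower bound. ∎

### 4.4 Sign Descent as a Special Case

The proof of Theorem 1(i) uses only three properties of the dynamics:

- $-g_j\dot w_j=|g_j|\varphi(|g_j|)$;
- $|\dot w_j|\le\varphi(|g_j|)$;
- $\varphi$ is nondecreasing on $[0,\infty)$, with $\varphi(s)\ge c_1s^p$.

These hold with $p=0$ and $\varphi\equiv c_1$ on $[0,\infty)$ for Filippov solutions of $\dot w=-c_1\operatorname{sign}(g)$. This continuous-time form of SignSGD therefore satisfies $T\le8nG/(\mu c_1)$.

## 5 Examples and Discussion

**Block and banded Hessians.** A block-diagonal Hessian with blocks of size at most $b$ has $n\le b$, for any number of blocks. For bandwidth $b$, Corollary 2 gives $T=O(\mu^{-1}\log(2b\kappa))$.

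**A nonconvex example.** The function $\psi(s)=s^2+3\sin^2s$ is smooth, nonconvex and PL (Karimi et al., 2016). Let $f(w)=\sum_{j<d}\psi(2w_j+w_{j+1})$. The inner linear map is onto, with singular values in $[1,3]$. Hence $f$ satisfies Assumption 1 on a path, with constants independent of $d$. It is nonconvex and has a line of minimizers. In the fixed-time regime, its settling time is bounded uniformly in $d$ and $w(0)$.

**Sparsity alone is insufficient.** Complete binary trees have degree at most three and $\lambda>0$. They therefore carry quadratics with fixed $\mu$ and $L$ and unbounded settling times.

**Limitations.** Our results concern continuous time without momentum. Sparsity must be exact, so weak dense couplings receive no benefit. For growth between polynomial and exponential, Theorem 1 is dimension-free, but we do not know whether the nested scale in (2) is necessary without strong convexity.

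## 6 Conclusion

The settling time of the element-wise flow is controlled by the volume growth of the interaction graph. For bounded degree, subexponential growth is exactly the condition under which the dimension drops out at every condition number. This holds for the whole smooth PL class, and quadratics show that the condition is necessary.

## A Local Error Bounds under the PL Condition

### A.1 Notation and Essential Tools

For the upper bounds we may assume that $\Gamma$ is connected. Otherwise $f$ is a sum over components and the flow decouples. Each summand inherits $L$ and $\mu$, as one sees by placing the other components at minimizers. We keep the numbers $N(\alpha)$, $\delta$ and $n$ of the whole graph, since the proofs use $N(\alpha)$ and $n$ only as upper bounds on the corresponding sums.

In this appendix we replace $f$ by $(f-f^*)/L$. Then $L=1$, $f^*=0$ and

$$\tfrac12\|\nabla f\|^2\le f\le\tfrac\kappa2\|\nabla f\|^2.\tag{3}$$

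For a real function $\ell$ on the vertices, put $|v|_\ell^2=\sum_je^{2\ell_j}v_j^2$. Lipschitz constants of such functions refer to the graph distance.

**Lemma 2.** *For all $z,a,b\in\mathbb R^d$, there are symmetric local matrices $H,H'$ of norm at most $L$ such that*

$$\nabla f(z+a)-\nabla f(z)=Ha,\qquad f(z+a+b)-f(z+a)-f(z+b)+f(z)=a^\top H'b.$$

*If $f$ is $\mu$-strongly convex, we can take $H\succeq\mu I$.*

*Proof.* The matrices described form a compact convex set, which contains the Hessians of all mollifications of $f$. Average these Hessians over a segment or a parallelogram, and pass to a subsequential limit. ∎

**Lemma 3.** *If $M$ is local and $\ell$ is $1$-Lipschitz, then $|Mv|_\ell\le3\|M\|\,|v|_\ell$.*

*Proof.* The matrix $Z(\zeta)$ with entries $M_{ij}e^{\zeta(\ell_i-\ell_j-1)}$ is bounded and holomorphic on $\operatorname{Re}\zeta\ge0$. Its norm equals $\|M\|$ on the imaginary axis. The Phragmén–Lindelöf principle gives $\|Z(1)\|\le\|M\|$. This is the claim with constant $e<3$. ∎

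Given an integer-valued $1$-Lipschitz function $\rho$, let $P_r$, $Q_r$ and $\Pi_r$ be the coordinate projections onto $\{\rho\le r\}$, $\{\rho>r\}$ and $\{\rho=r\}$. For $z\in S$, $u=w-z$ and $g=\nabla f(w)$, locality and Lemma 2 give

$$\partial_jf(z+P_ru)=\begin{cases}g_j,&\rho_j\le r-1,\\ \big(H(\Pi_{r-1}+\Pi_r)u\big)_j,&\rho_j\in\{r,r+1\},\\0,&\rho_j\ge r+2,\end{cases}\tag{4}$$

for some local $H$ with $\|H\|\le1$.

### A.2 Repairing a Localized Gradient

We say that $\ell$ *admits $(K,\gamma)$-repair* if, for every $a\in\mathbb R^d$ and every nonempty set $A\supseteq\operatorname{supp}\nabla f(a)$, there is $z'\in S$ with

$$|a-z'|_{\ell+\gamma\operatorname{dist}(\cdot,A)}\le K|\nabla f(a)|_\ell.$$

**Lemma 4.** *The weight $\ell=0$ admits $(2\kappa^{3/2},1/(8\kappa))$-repair.*

*Proof.* Run the ordinary gradient flow $a(t)$ from $a$. Put $v(t)=\nabla f(a(t))$ and $\rho=\operatorname{dist}(\cdot,A)$. By (3), $f(a(t))\le e^{-2t/\kappa}f(a)$, so

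$$\|v(t)\|\le\sqrt\kappa\,e^{-t/\kappa}\|v(0)\|.$$

Thus $a(t)$ converges to some $z'\in S$.

Lemmas 2 and 3 give $|v(t)|_\rho\le\|v(0)\|+3\int_0^t|v(s)|_\rho\,ds$. By Grönwall's inequality, $|v(t)|_\rho\le e^{3t}\|v(0)\|$. For $\gamma=1/(8\kappa)$, Hölder's inequality yields

$$|v(t)|_{\gamma\rho}\le\|v(t)\|^{1-\gamma}|v(t)|_\rho^\gamma\le\sqrt\kappa\,e^{-t/(2\kappa)}\|v(0)\|.$$

Integrating over $t\ge0$ proves the claim. ∎

### A.3 Hole Filling

We call $z\in S$ *$\ell$-quasi-nearest* to $w$ if, for every $z'\in S$ and every $\frac12$-Lipschitz $\sigma$, the vectors $u=w-z$ and $h=z'-z$ satisfy

$$|u|_\ell^2-|u-h|_\ell^2\le\tfrac18\big(|u|_{\ell-\sigma}|h|_{\ell+\sigma}+|h|_\ell^2\big).\tag{5}$$

A Euclidean nearest point is $0$-quasi-nearest.

**Lemma 5.** *Let $\ell$ be $1$-Lipschitz and admit $(K,\gamma)$-repair, with $K\ge1$ and $0<\gamma\le\frac12$. Let $z$ be $\ell$-quasi-nearest to $w$. Then, for every integer-valued $1$-Lipschitz $\rho$ and every $0<\beta\le\gamma/(1000K^2)$,*

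$$|w-z|_{\ell-\beta\rho}\le\sqrt{10}\,K\,|\nabla f(w)|_{\ell-\beta\rho}.$$

*Proof.* Fix $r\in\mathbb Z$. Put $a=z+P_ru$, $A=\{\rho\le r+1\}$ and $\sigma=\gamma(\rho-r-1)_+$. By (4), $\nabla f(a)$ is supported in $A$. Let $z'$ be a repair of $a$, taking $z'=z=a$ if $A$ is empty. Set $v=a-z'$ and

$$X_r=|P_ru|_\ell,\qquad Y_r=|Q_{r-2}u|_{\ell-\sigma},\qquad E=|v|_{\ell+\sigma}.$$

Since $\sigma\le\gamma\operatorname{dist}(\cdot,A)$, equation (4) and Lemma 3 give

$$E^2\le K^2\big(|P_rg|_\ell^2+9Y_r^2\big).$$

Now $h=P_ru-v$ and $u-h=Q_ru+v$. The left side of (5) is therefore at least $X_r^2-2Y_rE-E^2$. Also $|u|_{\ell-\sigma}\le X_r+Y_r$ and $|h|_\ell\le|h|_{\ell+\sigma}\le X_r+E$. Hence the right side of (5) is at most

$$\tfrac18(X_r+E)(2X_r+Y_r+E)\le\tfrac18(4X_r^2+Y_r^2+3E^2).$$

It follows that $X_r^2\le3Y_r^2+5E^2$, and so

$$X_r^2\le5K^2|P_rg|_\ell^2+48K^2Y_r^2.\tag{6}$$

Let $\tau=e^{-2\beta}$. Multiply (6) by $(1-\tau)\tau^r$ and sum over $r\in\mathbb Z$. The terms $X_r^2$ sum to $|u|^2_{\ell-\beta\rho}$, and the terms $|P_rg|^2_\ell$ sum to $|g|^2_{\ell-\beta\rho}$. In the sum of the $Y_r^2$, the coefficient of $e^{2\ell_j}\tau^{\rho_j}u_j^2$ is

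$$(1-\tau)\Big(\tau+1+\sum_{k\ge0}\tau^{-1-k}e^{-2\gamma k}\Big)\le2\beta\Big(2+\frac4\gamma\Big)\le\frac{10\beta}\gamma.$$

Since $480K^2\beta/\gamma\le\frac12$, this contribution is absorbed into the left side, which proves the claim. ∎

**Proposition 1 (Local error bound).** *Let $K_*=32\kappa^{3/2}$. If $\ell$ is $\alpha$-Lipschitz and $z$ is $\ell$-quasi-nearest to $w$, then for every integer-valued $1$-Lipschitz $\rho$,*

$$|w-z|_{\ell-2\alpha\rho}\le K_*|\nabla f(w)|_{\ell-2\alpha\rho}.$$

*Proof.* Let $\beta_1=1/(32000\kappa^4)$, and let $\pi(a)$ be a Euclidean nearest point of $S$ to $a$. Given a $\beta_1$-Lipschitz function $\ell'$, the function $\rho'=\lfloor-\ell'/\beta_1\rfloor$ is $1$-Lipschitz and satisfies $\ell'\le-\beta_1\rho'\le\ell'+\beta_1$. Lemmas 4 and 5, with base weight zero, give

$$|a-\pi(a)|_{\ell'}\le8\kappa^{3/2}|\nabla f(a)|_{\ell'}.$$

Taking $\ell'=\ell+\frac12\beta_1\operatorname{dist}(\cdot,A)$ shows that $\ell$ admits $(8\kappa^{3/2},\beta_1/2)$-repair. We now apply Lemma 5 a second time, with $\beta=2\alpha$. This is allowed because $2\alpha\le64000^{-2}\kappa^{-7}$. ∎

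## B Proof of Theorem 1

### B.1 Lyapunov Function Construction

We keep the normalization of Appendix A. Fix a vertex $x$ and set

$$\theta=e^{-\delta},\qquad\omega_j=\theta^{\operatorname{dist}(x,j)},\qquad\Omega=\operatorname{diag}(\omega),\qquad\ell=\tfrac12\log\omega.$$

The projections $P_r,Q_r,\Pi_r$ now refer to $\operatorname{dist}(x,\cdot)$, so $(1-\theta)\sum_{r\ge0}\theta^rP_r=\Omega$. Define

$$J_x(w,z)=(1-\theta)\sum_{r\ge0}\theta^rf\big(z+P_r(w-z)\big)+24\delta\,|w-z|_\ell^2,\qquad V_x(w)=\min_{z\in S}J_x(w,z).$$

Only finitely many of the $P_r$ are distinct, so $J_x$ is $C^1$. It is coercive in $z$, locally uniformly in $w$. Hence the minimum is attained and $V_x$ is locally Lipschitz.

**Lemma 6.** *Every minimizing $z$ is $\ell$-quasi-nearest to $w$.*

*Proof.* Let $z'=z+h\in S$, so that $z'+P_r(w-z')=z+P_ru+Q_rh$. Since $f(z)=f(z')=0$, Lemma 2 gives

$$f(z+P_ru+Q_rh)-f(z+P_ru)=(P_ru)^\top H_rQ_rh+f(z+Q_rh),$$

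$$f(z+Q_rh)\le f(z+Q_rh)+f(z+P_rh)=-(P_rh)^\top H_r'Q_rh.$$

By locality, $P_rH_rQ_r=\Pi_rH_r\Pi_{r+1}$. The matrix $M=\sum_r\Pi_rH_r\Pi_{r+1}$ is local. Its norm is at most one, because its summands act between mutually orthogonal coordinate blocks. Define $M'$ from the $H'_r$ in the same way. Then $J_x(w,z)\le J_x(w,z')$ and Lemma 3 imply

$$24\delta\big(|u|_\ell^2-|u-h|_\ell^2\big)\le(1-\theta)\big(u^\top\Omega Mh-h^\top\Omega M'h\big)\le3\delta\big(|u|_{\ell-\sigma}|h|_{\ell+\sigma}+|h|_\ell^2\big).$$

This is (5). ∎

**Lemma 7.** *We have $g_x^2/4\le V_x(w)\le\kappa|g|_\ell^2$. For every minimizing $z$,*

$$\big|\partial_{w_j}J_x(w,z)-\omega_jg_j\big|\le98\,\delta K_*\,\omega_j\sum_ke^{-(2\alpha-\delta/2)\operatorname{dist}(j,k)}|g_k|.\tag{7}$$

*Proof.* For $r\ge1$, (3) and (4) give $f(z+P_ru)\ge g_x^2/2$. Thus $V_x\ge\theta g_x^2/2\ge g_x^2/4$.

They also give

$$f(z+P_ru)\le\tfrac\kappa2\big(\|P_rg\|^2+\|\Pi_{r-1}u\|^2+\|\Pi_ru\|^2\big).$$

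Summing over $r$ yields $V_x\le\frac\kappa2|g|_\ell^2+(\kappa+24)\delta|u|_\ell^2$. Lemma 6 and Proposition 1 with $\rho=0$ give $|u|_\ell\le K_*|g|_\ell$. Since $25\delta K_*^2\le\frac12$, the upper bound follows.

For (7), let $r_j=\operatorname{dist}(x,j)$. Then

$$\partial_{w_j}J_x=(1-\theta)\sum_{r\ge r_j}\theta^r\partial_jf(z+P_ru)+48\delta\omega_ju_j.$$

For $r>r_j$, the partial derivative in the sum equals $g_j$. For $r=r_j$, Lemma 2 shows that it differs from $g_j$ by at most

$$\bar u_j=\Big(\sum_{k:\operatorname{dist}(j,k)\le1}u_k^2\Big)^{1/2}.$$

So the left side of (7) is at most $49\delta\omega_j\bar u_j$. Proposition 1 with $\rho=\operatorname{dist}(j,\cdot)$ gives

$$\bar u_j\le2e^{-\ell_j}|u|_{\ell-2\alpha\rho}\le2K_*e^{-\ell_j}|g|_{\ell-2\alpha\rho}\le2K_*\sum_ke^{-(2\alpha-\delta/2)\operatorname{dist}(j,k)}|g_k|.\qquad∎$$

### B.2 Net Dissipation Inequality

We return to the original objective by multiplying $J_x$ and $V_x$ by $L$. Inequality (7) keeps its form, and

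$$\frac{g_x^2}{4L}\le V_x\le\frac1\mu\sum_j\omega_jg_j^2.\tag{8}$$

Let $\psi_j=|g_j|\varphi(|g_j|)$ and $\mathcal D_x=\sum_j\omega_j\psi_j$. Monotonicity of $\varphi$ gives $\varphi(|g_j|)|g_k|\le\psi_j+\psi_k$. We also have $\omega_j\le e^{\delta\operatorname{dist}(j,k)}\omega_k$ and $2\alpha-\frac32\delta\ge\alpha$. Therefore (7) implies, for every minimizing $z$,

$$\langle\nabla_wJ_x(w,z),\dot w\rangle\le-\mathcal D_x+196\,\delta K_*N(\alpha)\mathcal D_x=-(1-98\alpha K_*)\mathcal D_x\le-\tfrac12\mathcal D_x.$$

Put $U(t)=\max_xV_x(w(t))$. At almost every $t$, the functions $w$, $U$ and all $V_x\circ w$ are differentiable. At such a time, choose a maximizing $x$ and then a minimizing $z$. Two differentiable functions have the same derivative at a point where one touches the other from above. Applying this to $U\ge V_x\circ w$ and to $J_x(w(\cdot),z)\ge V_x\circ w$ gives

$$\dot U\le-\tfrac12\mathcal D_x.\tag{9}$$

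### B.3 Finite-/Fixed-Time Convergence

Suppose that $U>0$. For the maximizing $x$, let $y=\sum_j\omega_jg_j^2$. By (8), $y\ge\mu U$. We claim that

$$\|g\|_\infty^2\le3ny.\tag{10}$$

If the diameter of $\Gamma$ is less than $1/\delta$, then every $\omega_j\ge1/e$, and (10) follows. Otherwise, counting vertices along a geodesic gives $n\ge1/(e\delta)\ge4\kappa$. Applying (8) at every vertex then gives $\|g\|^2_\infty\le4LU\le4\kappa y\le ny$.

**Finite-time convergence.** By (10),

$$\mathcal D_x\ge c_1\|g\|_\infty^{p-1}y\ge\chi_1(y):=c_1(3n)^{-(1-p)/2}y^{(1+p)/2}.$$

Let $Y=\mu U$. Since $\chi_1$ is increasing, (9) gives $\dot Y\le-\frac\mu2\chi_1(Y)$. By (8), $Y(0)\le nG^2$, and $Y=0$ forces $g=0$. Lemma 1 yields

$$T\le\frac{4(\sqrt3\,nG)^{1-p}}{\mu c_1(1-p)},$$

which proves (i).

**Fixed-time convergence.** The definition of $m$ gives $\mathcal D_x\ge\chi_2(y):=my$. Since $\sum_j\omega_j\le n$, Jensen's inequality gives

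$$\mathcal D_x\ge\chi_3(y):=c_2n^{-(q-1)/2}y^{(1+q)/2}.$$

Hence $\dot Y\le-\frac\mu2\max_i\chi_i(Y)$. In Lemma 1, use $\chi_1$ below $1/(3n)$, $\chi_2$ between $1/(3n)$ and $n$, and $\chi_3$ above $n$. This gives

$$T\le\frac2\mu\left[\frac2{c_1(1-p)}+\frac{\log(3n^2)}m+\frac2{c_2(q-1)}\right],$$

which proves (ii). ∎

## C Proof of Theorem 2(i)

In this appendix, put $\delta=1/\sqrt\kappa$ and $n=N(\delta)$. Define $\omega,\Omega,\Pi_r$ as in Appendix B with this $\delta$. Let

$$\Psi(s)=\int_0^s\varphi,\qquad W_x=\sum_j\omega_j\Psi(g_j),\qquad v=\varphi(g).$$

**Dissipation.** Passing to the limit in the difference quotients of Lemma 2 gives $\dot g=-Hv$ for almost every $t$, where $H$ is local and $\mu I\preceq H\preceq LI$. Thus $\dot W_x=-v^\top\Omega Hv$. The symmetric part of $\Omega^{1/2}H\Omega^{-1/2}$ is

$$H+\big(\cosh(\delta/2)-1\big)\Big(H-\sum_r\Pi_rH\Pi_r\Big)\succeq\Big(\mu-\frac{L\delta^2}4\Big)I\succeq\frac\mu2I.$$

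Hence $\dot W_x\le-\frac\mu2\sum_j\omega_jv_j^2$.

**Three regimes.** Let $W=\max_xW_x>0$, and choose a maximizing $x$. For $s>0$ we have $\varphi(s)^2\ge(\varphi(s)/s)\Psi(s)$. Writing $\Psi^{-1}$ for the inverse on $[0,\infty)$, we obtain

$$\sum_j\omega_jv_j^2\ge W\max\Big\{c_1\Psi^{-1}(W)^{p-1},\ m,\ \frac{c_2}2\Psi^{-1}\Big(\frac W{2n}\Big)^{q-1}\Big\}.$$

The first bound uses $\Psi(g_j)\le W_j\le W$. The second uses the definition of $m$. The third holds because the coordinates with $\Psi(g_j)\ge W/(2n)$ contribute at least $W/2$ to $W_x$.

**Integration.** Apply Lemma 1, splitting the integral at $\Psi(1)$ and $2n\Psi(1)$. Substitute $W=\Psi(s)$ in the lowest range and $W=2n\Psi(s)$ in the highest. In both cases $dW/W\le(1+q)\,ds/s$. The three integrals are at most

$$\frac{1+q}{c_1(1-p)},\qquad\frac{\log2n}m,\qquad\frac{2(1+q)}{c_2(q-1)}.$$

Multiplying their sum by $2/\mu$ proves the claim. ∎

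## D Proof of Theorem 2(ii)

In this appendix, put $\varepsilon=8/\sqrt\kappa\le1$ and $\delta=3\varepsilon$. We may assume $N(\delta)>2$. Let $o$ attain the maximum in $N(\delta)$, and take a breadth-first spanning tree of its component, rooted at $o$. Define

$$\nu_v=1+e^{-\delta}\sum_{c\text{ child of }v}\nu_c,$$

so that $\nu_o=N(\delta)$.

### D.1 A Weighted Subtree

Starting with $F_o=0$, we assign to each retained vertex $v$ the numbers

$$M_v=\max(1,\varepsilon F_v),\qquad a_v=F_v+M_v,\qquad t_v=M_v/a_v.$$

Call $v$ *light* if $M_v=1$, and *terminal* if $\nu_v\le2a_v$. The root is light. No child of a terminal vertex is retained.

At a nonterminal vertex, let $s_v=e^\delta(\nu_v-1)$, which is the sum of $\nu_c$ over its children. Retain the children with $\nu_c\ge s_v/(2\Delta a_v)$. Their total $s'_v$ is at least $s_v(1-1/(2a_v))>0$. For each retained child, set $F_c=a_v\nu_c/s_v'$. Then

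$$\sum_cF_c=a_v,\qquad F_c\ge\frac1{2\Delta}.$$

**Lemma 8.** *On every path from $o$ to a terminal vertex,*

$$\sum_{v\text{ light}}t_v\ge\Lambda:=\frac{\log(N(\delta)/2)}{6\log\Delta}.$$

*Proof.* Let $c$ be a retained child of $v$. Since $\nu_v>2a_v$ and $1/a_v\le t_v$,

$$\frac{\nu_c}{a_c}=\frac{s'_v}{a_v}(1-t_c)\ge\frac{\nu_v}{a_v}e^\delta\Big(1-\frac1{2a_v}\Big)^2(1-t_c)\ge\frac{\nu_v}{a_v}e^{\delta-2t_v}(1-t_c).$$

The ratio $\nu_v/a_v$ starts at $N(\delta)$ and ends at a value at most $2$. Summing logarithms along the path gives

$$\log\frac{N(\delta)}2\le2t_o+\sum_{v\ne o}\big(2t_v-\log(1-t_v)-\delta\big).$$

If $v$ is not light, then $t_v=\varepsilon/(1+\varepsilon)$, and its summand is at most $3\varepsilon-\delta=0$. If $v\ne o$ is light, then $t_v\le2\Delta/(1+2\Delta)$. By convexity of $-\log(1-t)$, its summand is at most

$$\big(2+\tfrac54\log(1+2\Delta)\big)t_v\le6t_v\log\Delta.$$

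The root term satisfies the same bound. ∎

### D.2 The Quadratic Objective

Write $c'$ for the parent of $c$. On the retained tree, define a symmetric matrix $A$ by

$$y^\top Ay=\sum_{c\ne o}\frac{F_c}{t_c}(y_{c'}-y_c)^2+\sum_{v\text{ terminal}}a_vy_v^2.$$

**Lemma 9.** *For all $y$, $\ \frac14\sum_vM_vy_v^2\le y^\top Ay\le\frac\kappa4\sum_vM_vy_v^2$.*

*Proof.* Since $M_v=a_v-F_v$,

$$\sum_vM_vy_v^2=\sum_{c\ne o}F_c(y_{c'}^2-y_c^2)+\sum_{v\text{ terminal}}a_vy_v^2.$$

Young's inequality gives

$$F_c(y_{c'}^2-y_c^2)\le\Big(F_c+\frac{2F_c^2}{M_c}\Big)(y_{c'}-y_c)^2+\frac{M_c}2y_c^2,$$

and $F_c+2F_c^2/M_c\le2F_c/t_c$. This proves the lower bound.

For the upper bound, put $R=1+1/\varepsilon\le\sqrt\kappa/4$. Then $1/t_v\le R$, so

$$y^\top Ay\le\sum_v2R(F_v+a_v)y_v^2\le4R^2\sum_vM_vy_v^2.\qquad∎$$

Let $\xi_v=\sqrt{M_v}$, $\Xi=\operatorname{diag}(\xi)$ and $H=4\mu\,\Xi^{-1}A\,\Xi^{-1}$. The matrix $H$ is local, and its spectrum lies in $[\mu,L]$. Its off-diagonal entries are nonpositive. Also $H\xi\ge0$, because $A\mathbf 1\ge0$.

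We take $f(w)=\frac12w^\top Hw$ on the retained coordinates. Every other coordinate contributes $\mu w_j^2/2$ and starts at zero.

### D.3 A Slow Trajectory

Choose $s_*>0$ with $\varphi(s_*)=ms_*$. Define $b_v>0$ by $\varphi(b_v)=ms_*\xi_v$, so that $b_v=s_*$ at light vertices. Start the flow at $w(0)=H^{-1}b$, where $g(0)=b$.

**The root starts far from zero.** Consider a random path from $o$ that moves from $v$ to a retained child $c$ with probability $F_c/a_v$, until it reaches a terminal vertex. Let $I_v$ be the probability that it visits $v$, and put $y_v=I_v/a_v$. Then $y_c=(1-t_c)y_{c'}$, so

$$\frac{F_c}{t_c}(y_{c'}-y_c)=I_c.$$

At a nonterminal vertex, $\sum_cI_c=I_v$. At a terminal vertex, $a_vy_v=I_v$. Thus $Ay$ is the unit vector at $o$. Since $\xi_o=1$, and $y_v=I_vt_v$ at light vertices, Lemma 8 gives

$$w_o(0)=\frac1{4\mu}\sum_vy_v\xi_vb_v\ge\frac{s_*}{4\mu}\sum_{v\text{ light}}I_vt_v\ge\frac{s_*\Lambda}{4\mu}.$$

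**The root moves slowly.** We claim that $g(t)\le b$ coordinate-wise. Let $Z=\{v:g_v>b_v\}$, and let $\xi_Z$ equal $\xi$ on $Z$ and zero elsewhere. We have $\dot g=-H\varphi(g)$ and $H\varphi(b)\ge0$. Hence, almost everywhere,

$$\frac d{dt}\sum_v\xi_v(g_v-b_v)_+=-\xi_Z^\top H\varphi(g)\le-\sum_v(H\xi_Z)_v\big(\varphi(g_v)-\varphi(b_v)\big).$$

For $v\in Z$, we have $(H\xi_Z)_v\ge(H\xi)_v\ge0$, and the second factor is positive. For $v\notin Z$, both factors are nonpositive. The derivative is therefore at most zero, which proves the claim.

Consequently $\dot w_o\ge-\varphi(b_o)=-ms_*$. The unique minimizer is $0$, so

$$T\ge\frac{w_o(0)}{ms_*}\ge\frac\Lambda{4\mu m}=\frac{\log\big(N(24/\sqrt\kappa)/2\big)}{24\,\mu m\log\Delta}.\qquad∎$$
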